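# Comparing Fork Connectives in Answer Set Programming: Undecidability and the Boundary of NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal disjunction raises the existence of stable models from NP to $\Sigma_2^P$, whereas the non-minimal disjunction of *forks* does not. In this paper, we ask whether such comparisons can be made effectively for all propositional connectives expressible with forks. We exhibit a connective $E$ on four atoms that keeps normal programs in NP and gives rise to two undecidable problems. First, it is undecidable whether a given fork can be expressed with $E$, normal rules and auxiliary atoms. Second, unless $\mathrm{NP}=\Sigma_2^P$, it is undecidable whether programs with $E$ remain in NP when one given fork is added as a fixed background theory. Both results follow from an exact correspondence between the definability of minimal disjunction and the null-homotopy of joins of continuous maps. The correspondence also yields connectives $G_2,G_3,\dots$ such that normal programs with $E$ and finitely many $G_m$ have an NP-complete consistency problem if the indices $m$ have a common prime factor, and a $\Sigma_2^P$-complete one otherwise.

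## 1 Introduction

Whenever a construct is added to Answer Set Programming (ASP), two questions arise: whether it can be translated into existing constructs, and what it costs. For disjunction, the answers are well understood. Consistency (existence of a stable model) is NP-complete for normal programs (Marek and Truszczyński 1991) and $\Sigma_2^P$-complete with minimal disjunction (Eiter and Gottlob 1995). Recently, Aguado et al. (2025) showed that three non-minimal readings of disjunction coincide and stay in NP: forks (Aguado et al. 2019), justified models (Cabalar and Muñiz 2024) and a relaxation of determining inference (Shen and Eiter 2019).

Forks can express much more than one kind of disjunction. Every propositional module with local auxiliary atoms is equivalent to a fork over its visible atoms. They are therefore a natural setting in which to look for a general criterion that replaces case-by-case comparisons.

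Earlier results suggest that such a criterion should exist. Eiter et al. (2004) showed that disjunction can be eliminated under strong equivalence exactly when the models are closed under a certain intersection. Alviano and Faber (2013) identified convexity as the complexity boundary for generalised atoms under the FLP semantics. Truszczyński (2011) classified all classes of programs defined by rule arities, and asked about a semantic classification in the style of Schaefer (1978).

We show that the situation for forks is different. Consider the connective
$$E \;=\; l' \;\mid\; r' \;\mid\; \big(\neg\neg(l\wedge r\wedge l'\wedge r')\wedge(l\to r\vee l')\wedge(r\to l\vee r')\big). \tag{1}$$
Although it contains disjunctions, normal programs with any number of instances of $E$ remain in NP. We prove the following.

- Whether $E$ defines a given fork is undecidable (Theorem 5).
- For a fixed fork $F$, consider the consistency of $F\wedge P$, where the input $P$ consists of normal rules and instances of $E$. Unless $\mathrm{NP}=\Sigma_2^P$, it is undecidable for which $F$ this problem is in NP (Theorem 4).
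- There are two sets of connectives, each with an NP-complete consistency problem, whose union has a $\Sigma_2^P$-complete one (Theorem 6).

The common source is Theorem 3, which turns continuous maps into forks. Its use of loop contractibility is inspired by the undecidability of wait-free distributed tasks (Gafni and Koutsoupias 1999; Herlihy and Rajsbaum 1997), and its passage from covers to joins goes back to Schwarz (1966). Undecidable questions about finite templates are also known for promise constraint satisfaction (Larrauri 2025). Our main difficulty is that a program may connect its instances in arbitrary cyclic ways, and the topological obstruction has to survive all of them.

Section 2 recalls forks, and Section 3 characterises when they define minimal disjunction. Section 4 presents the correspondence with maps. Sections 5 and 6 derive its consequences and Section 7 concludes. Proofs are collected in the appendix.

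## 2 Background: forks as connectives

### 2.1 Here-and-There and forks

We use the logic of Here-and-There (HT) and its equilibrium models (Pearce 1997). The *support* of a formula $\varphi$ at a set of atoms $T$ is
$$[\![\varphi]\!]^T=\{H\subseteq T\mid \langle H,T\rangle\models\varphi\}.$$
It contains $T$ if $T\models\varphi$, and is empty otherwise. A *normal rule* has at most one head atom and may use $\neg$ and $\neg\neg$ in its body.

Every fork reduces to the form $F=\varphi_1\mid\dots\mid\varphi_m$, where the *branches* $\varphi_i$ are formulas (Aguado et al. 2019). We take this form as the definition. A branch of $F\wedge G$ is the conjunction of a branch of $F$ and a branch of $G$. The set $SM(F)$ of *stable models* consists of those $T$ with $[\![\varphi]\!]^T=\{T\}$ for some branch $\varphi$. We write $At(F)$ for the atoms of $F$.

Let $W$ be a set of atoms. We write $F\cong_W G$ if, for every fork $L$ sharing only atoms of $W$ with $F$ and $G$, the sets $SM(F\wedge L)$ and $SM(G\wedge L)$ agree after deleting the atoms of $F$ and $G$ outside $W$.

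Let $\varphi$ be a branch of $F$ and let $Z\subseteq At(F)\cup W$ be a model of $\varphi$. The pair $(\varphi,Z)$ is *feasible* if $Z$ is the only $H\in[\![\varphi]\!]^Z$ with $H\cap W=Z\cap W$. In that case, $\{H\cap W\mid H\in[\![\varphi]\!]^Z\}$ is a *$W$-support* of $F$ at $Z\cap W$. The following restates the denotational characterisation and the forgetting theorem in terms of branches.

**Proposition 1 (Aguado et al. 2019).** *$F\cong_W G$ iff $F$ and $G$ have the same $\subseteq$-minimal $W$-supports at every $T\subseteq W$. In particular, $\cong_W$ is decidable. Moreover, every fork is $\cong_W$-equivalent to a fork over $W$.*

### 2.2 Connectives and definability

**Definition 1.** A *connective* is a fork whose atoms are read as parameters. An *instance* results from substituting atoms for them. For a set $\Gamma$ of connectives, a *$\Gamma$-program* is a finite conjunction of normal rules and instances of members of $\Gamma$. We write $\mathrm{Cons}(\Gamma)$ for the consistency problem of $\Gamma$-programs. A program $D$ *defines* a fork $G$ if $D\cong_{At(G)}G$, and $\Gamma$ *defines* $G$ if some $\Gamma$-program does.

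Thus, definability means that $G$ can be replaced in every context by a fixed piece of code with fresh auxiliary atoms. For finite $\Gamma$, the problem $\mathrm{Cons}(\Gamma)$ is NP-hard, and it lies in $\Sigma_2^P$: we guess a model and a branch, and check minimality.

## 3 Normal envelopes

Let $cl(\mathcal H)$ be the closure of a family of sets under binary intersection. For a formula $\varphi$, let $\widehat\varphi$ be the conjunction of the normal rules over $At(\varphi)$ that follow from $\varphi$ in HT. As in the analysis by Eiter et al. (2004),
$$[\![\widehat\varphi]\!]^T=cl([\![\varphi]\!]^T)\qquad\text{for } T\subseteq At(\varphi). \tag{2}$$
The *normal envelope* $\widehat F$ of a connective applies this operation to every branch. The envelope $\widehat P$ of a program replaces each instance of $F$ by the corresponding instance of $\widehat F$. Since supports only grow, $SM(\widehat P)\subseteq SM(P)$.

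**Definition 2.** A set $\Gamma$ is *tame* if $SM(P)=SM(\widehat P)$ for every $\Gamma$-program $P$.

Envelopes are easily compiled into normal programs. For each instance, we add rules $s_i\leftarrow\bigwedge_{j\neq i}\neg s_j$ on fresh atoms and put $s_i$ in the bodies of the $i$-th branch. Hence, $\mathrm{Cons}(\Gamma)$ is in NP for finite tame $\Gamma$.

**Example 1.** The connective $a\mid b$ is equivalent to its envelope, so it is tame. The envelope of $a\vee b$ is equivalent to $(a\leftarrow\neg b)\wedge(b\leftarrow\neg a)$. Adding $a\leftarrow b$ and $b\leftarrow a$ shows that $a\vee b$ is not tame. $\Box$

**Definition 3.** A *witness* for a fork $G$ consists of a set $T\subseteq At(G)$ and an intersection-closed family $C\subseteq 2^T$ such that, among the branches $\psi$ of $G$ with $T\models\psi$:

1. some has $[\![\psi]\!]^T\cap C=\emptyset$;
2. all have $cl([\![\psi]\!]^T)\cap C\neq\emptyset$.

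**Proposition 2.** *Let $G$ be the conjunction of connectives $F_1,\dots,F_n$ written on pairwise disjoint atoms. Consider the programs formed by normal rules and one instance of each $F_i$. The following are equivalent:*

1. *some such program $P$ has $SM(P)\neq SM(\widehat P)$;*
2. *$G$ has a witness;*
3. *some such program defines $a\vee b$.*

*The program in 3 can be taken to be the conjunction of $G$ and normal rules, with $a,b\notin At(G)$.*

Binary disjunctive facts and normal rules suffice for $\Sigma_2^P$-hardness (Eiter and Gottlob 1995), so we obtain:

**Corollary 1.** *A set $\Gamma$ is tame iff it does not define $a\vee b$. For finite $\Gamma$, $\mathrm{Cons}(\Gamma)$ is NP-complete if $\Gamma$ is tame and $\Sigma_2^P$-complete otherwise.*

For connectives with a single branch, this boundary is simple. Any $H\in cl([\![\varphi]\!]^T)\setminus[\![\varphi]\!]^T$ gives a witness $C=\{H\}$. So, a set of formulas is tame iff all their supports are closed under intersection. What follows depends on having several branches.

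## 4 Forks built from continuous maps

For a finite simplicial complex $X$, let $CX$ be the set of non-negative real vectors, indexed by the vertices of $X$, whose positive coordinates form a simplex or are absent. The vectors of sum $1$ form the geometric realisation $|X|$, so $CX\setminus\{0\}$ is homotopy equivalent to $|X|$.

A *spherical map* is a continuous map $f:\partial[0,1]^d\to|X|$ with $d\ge1$. We extend it to $\Phi:[0,1]^d\to CX$ by $\Phi(o+t(z-o))=tf(z)$, where $o$ is the centre of the cube, $z$ is on its boundary and $0\le t\le 1$.

Given spherical maps $f_1,\dots,f_n$, write
$$Q=\prod_k[0,1]^{d_k},\qquad Y=\Big(\prod_k CX_k\Big)\setminus\{0\}.$$
The space $Y$ is homotopy equivalent to the join $|X_1|*\dots*|X_n|$. Under this equivalence, the map $\Phi_1\times\dots\times\Phi_n:\partial Q\to Y$ is the *join* $f_1*\dots*f_n$.

We now discretise a spherical map $f$. By uniform continuity, we can choose a grid of mesh $1/N$ on the cube, with $N\geq5$, and a vertex $\beta(v)$ of $X$ for every boundary grid point $v$, such that
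$$\Phi(z)_{\beta(v)}>0\quad\text{whenever }\|z-v\|_\infty\le 2/N. \tag{3}$$
Any such choice will do. A set of grid points is *small* if it lies in one closed cell.

Let $A_f$ contain an atom $p_{v,x}$ for each grid point $v$ and each vertex $x$ of $X$, where we require $x=\beta(v)$ if $v$ is on the boundary. We call $v$ the *point* and $x$ the *label* of the atom. A non-empty set $U\subseteq A_f$ is *forbidden* if its points do not form a small set, or if its labels form a simplex.

**Definition 4.** The connective $F_f$ has atoms $A_f\cup\{e,e'\}$. For each grid point $v$, it has a *fact branch*, the conjunction of all $p_{v',x}\in A_f$ with $v'\neq v$. Its *last branch* is
$$\neg\neg\Big(e\wedge e'\wedge\bigwedge A_f\Big)\ \wedge\bigwedge_{U\text{ forbidden}}\Big(\bigwedge(A_f\setminus U)\to e\vee e'\vee\bigvee U\Big).$$

The last branch requires all the atoms to be in $T$. It then accepts $H$ iff $e\in H$, or $e'\in H$, or the set $A_f\setminus H$ of *missing* atoms is not forbidden.

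The connective $E$ in (1) has the same design, with fact branches $l'$ and $r'$. In both connectives, the support of the last branch at the full set $T$ has closure $2^T$. For $F_f$, this follows from $H=(H\cup\{e\})\cap(H\cup\{e'\})$. For $E$, only $\{l\}$, $\{l,r'\}$, $\{r\}$ and $\{r,l'\}$ are rejected, and each is the intersection of two accepted sets.

Intuitively, $F_f$ asks for an extension of $f$ over the grid, and each instance of $E$ lets the context refine that grid by one step. The main result says that no use of $E$, however cyclic, can do more than refinement does.

**Theorem 3.** *Let $f_1,\dots,f_n$ be spherical maps, with $n\ge0$. The following are equivalent:*

1. *some program formed by normal rules, any number of instances of $E$, and one instance of each $F_{f_k}$ defines $a\vee b$;*
2. *$n\geq 1$ and $f_1*\dots*f_n$ is null-homotopic.*

**Corollary 2.** *$\{E\}$ is tame. For a set $\mathcal F$ of spherical maps, $\{E\}\cup\{F_f\mid f\in\mathcal F\}$ is tame iff no join of finitely many members of $\mathcal F$, with repetitions allowed, is null-homotopic.*

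## 5 Undecidability

Fix a finitely presented group with an unsolvable word problem (Novikov 1955; Boone 1959), and a triangulation $X$ of its presentation complex. A word $\gamma$ determines a piecewise linear loop $f:\partial[0,1]^2\to|X|$, which is null-homotopic iff $\gamma$ is trivial. A Lipschitz constant for $\Phi$, and hence a grid satisfying (3), can be computed from $\gamma$. We write $F_\gamma$ for the resulting fork.

For a fixed fork $F$, let $\mathrm{Cons}(E;F)$ be the problem of deciding whether $F\wedge P$ has a stable model, given an $\{E\}$-program $P$. Here $F$ occurs once, and $P$ may mention its atoms.

**Theorem 4.** *If $\gamma$ is trivial, then $\mathrm{Cons}(E;F_\gamma)$ is $\Sigma_2^P$-complete. Otherwise, it is NP-complete. Hence, unless $\mathrm{NP}=\Sigma_2^P$, it is undecidable whether a given fork $F$ has $\mathrm{Cons}(E;F)\in\mathrm{NP}$.*

Theorem 3 provides only one disjunction here. This suffices because a single disjunction can force all the instances of $E$ to take their last branch.

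The next result needs no complexity assumption, and places no restriction on the number of instances.

**Theorem 5.** *It is undecidable whether $\{E\}$ defines a given fork.*

Since $\cong_W$ is decidable, it follows that no computable function of a definable fork bounds the size of its smallest definition.

These results also concern ordinary ASP modules. Guarding the branches with the selector atoms of Section 3 turns $E$ and $F_f$ into disjunctive programs with double negation and local auxiliary atoms.

## 6 Combining connectives

We now allow every connective to be instantiated any number of times. For $m\ge2$, let $M_m$ be a triangulation of a circle with a disc attached by a map of degree $m$. Let $g_m$ be a loop generating $\pi_1(M_m)=\mathbb Z/m$, and put $G_m=F_{g_m}$.

**Theorem 6.** *Let $I$ be a finite non-empty set of integers greater than $1$. Then $\{E\}\cup\{G_m\mid m\in I\}$ is tame iff $\gcd I>1$. Its consistency problem is NP-complete in that case, and $\Sigma_2^P$-complete otherwise.*

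**Example 2.** Both $\{E,G_2\}$ and $\{E,G_3\}$ stay in NP, but their union defines minimal disjunction. Similarly, $E$ can be combined with any two of $G_6$, $G_{10}$ and $G_{15}$ within NP, whereas all three together give $\Sigma_2^P$-completeness. $\Box$

A set is tame iff its finite subsets are, so every tame set extends to a maximal one. Taking $\{E,G_p\}$ for each prime $p$, we obtain:

**Corollary 3.** *There are infinitely many maximal tame sets of connectives.*

For arbitrary spherical maps, the boundary is described by the reduced Morava K-theories $K(h)_*$. We use the theorem of Hopkins and Smith (1998, Theorem 3(iii)): a map from a finite spectrum to a $p$-local spectrum is smash nilpotent iff it induces zero in $K(h)_*$ for all $0\le h\le\infty$.

**Theorem 7.** *For a finite non-empty set $\mathcal F$ of spherical maps, $\{E\}\cup\{F_f\mid f\in\mathcal F\}$ is tame iff there are a prime $p$ and a height $0\le h\le\infty$ such that, at $p$, $K(h)_*f\neq0$ for every $f\in\mathcal F$.*

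## 7 Conclusions

We have studied the comparison of connectives in the language of forks. Minimal disjunction is the only obstacle to replacing connectives by their normal envelopes. However, it may arise from the interaction of sets of connectives that are separately tame. Definability is undecidable already over the fixed connective $E$. So is membership in NP in the presence of one background fork, provided that $\mathrm{NP}\ne\Sigma_2^P$.

We have not settled whether tameness of a finite set of freely instantiable connectives is decidable. Our reduction does not extend directly to that case, because joining a loop with itself loses the non-abelian information on which the word problem depends. Theorem 7 shows that any criterion must account for smash nilpotence in stable homotopy. Another question for future work is Truszczyński's classification problem in settings where arbitrary normal rules are not available.

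## Appendix: Proofs

We identify a finite poset with its order complex and use two standard facts (Quillen 1978; Björner 1995).

- Pointwise comparable order-preserving maps are homotopic.
- If $\mathcal G$ is a subposet of $\mathcal P$ and $\mathcal G_{\le B}$ is contractible for every $B\in\mathcal P$, then the inclusion is a homotopy equivalence (the *fibre lemma*).

### Proof of equation (2)

Supports of normal programs are closed under intersection, which gives $\supseteq$. If $T\not\models\varphi$, a constraint excluding exactly $T$ follows from $\varphi$.

Otherwise, let $H\subseteq T$ lie outside $cl([\![\varphi]\!]^T)$. Some $p\in T\setminus H$ belongs to every member of $[\![\varphi]\!]^T$ containing $H$. The rule
$$p\leftarrow\bigwedge H\wedge\bigwedge_{q\in T}\neg\neg q\wedge\bigwedge_{q\in At(\varphi)\setminus T}\neg q$$
follows from $\varphi$ and excludes $\langle H,T\rangle$. $\Box$

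### Proof of Proposition 2

Put $V=At(G)$.

**From 1 to 2.** Give each instance its own fresh atoms, linked to the original arguments by normal rules in both directions. This preserves the stable models of both $P$ and $\widehat P$, up to the copies. So, we may assume $P=G\wedge N$ with $N$ normal.

Take $Z\in SM(P)\setminus SM(\widehat P)$ and put
$$T=Z\cap V,\qquad C=\{H\cap V\mid H\subsetneq Z,\ \langle H,Z\rangle\models N\}.$$
The family $C$ is closed under intersection, and stability of $Z$ gives condition 1 of Definition 3.

The support at $T$ of a branch of $G$ is a product of supports. When it is non-empty, each factor has a greatest element, so its closure is the product of their closures. By (2), $Z\notin SM(\widehat P)$ therefore gives condition 2.

**From 2 to 3.** Take a witness $(T,C)$ with $C$ maximal for this $T$. Let $\mathcal R\neq\emptyset$ be the set of non-empty supports at $T$ of branches of $G$ that are disjoint from $C$. Write ${\uparrow}S=\{H\mid S\subseteq H\subseteq T\}$. Choose $S\in C$ maximal subject to:

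- (i) $C\cup{\uparrow}S$ is closed under intersection;
- (ii) $C\cap cl(R)\subseteq{\uparrow}S$ for all $R\in\mathcal R$.

The least member of $C$ satisfies both conditions, so $S$ exists.

We claim that there are no $R\in\mathcal R$ and $p\in T\setminus S$ such that all members of $R\cap{\uparrow}S$ contain $p$. Suppose there were. By (i), the family $C\cup\{H\in{\uparrow}S\mid p\notin H\}$ is closed under intersection. It is disjoint from $R$, so it equals $C$ by maximality. Consequently, for every $R'\in\mathcal R$, the members of $R'$ containing $S$ also contain $p$. The same then holds for $cl(R')$.

By (ii), the non-empty families $C\cap cl(R')$ all lie in $C\cap{\uparrow}(S\cup\{p\})$. The least member $S'$ of this last family thus satisfies (ii). It also satisfies (i). Indeed, let $H\in{\uparrow}S'$ and $H'\in C$ with $H\cap H'\notin C$. Then $H\cap H'\supseteq S\cup\{p\}$, so $H'\supseteq S'$ and $H\cap H'\in{\uparrow}S'$. This contradicts the maximality of $S$ and proves the claim.

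Now choose a minimal $A\subseteq T\setminus S$ such that, for some $R_0\in\mathcal R$, every member of $R_0\cap{\uparrow}S$ meets $A$. The set $T\setminus S$ qualifies because $S\in C$. By the claim, $|A|\ge2$, so we can partition $A$ into non-empty sets $A_a$ and $A_b$.

Let $\mathcal D$ consist of the sets $H\cup J$, with $H\subseteq T$ and $J\subseteq\{a,b\}$, such that either

- $J=\{a,b\}$ and $H\in C\cup\{T\}$; or
- $J\neq\{a,b\}$, $H\in C\cup{\uparrow}S$, and, if $H\in{\uparrow}S$, then $H\cap A_q\neq\emptyset$ implies $q\in J$ for $q\in\{a,b\}$.

By (i), $\mathcal D$ is closed under intersection. It contains $T\cup\{a,b\}$, so it is the set of models of a definite program over these atoms. Let $N$ consist of that program, with $\neg\neg a\wedge\neg\neg b$ added to every body, together with
$$a\leftarrow\neg b,\quad b\leftarrow\neg a,\quad p\leftarrow\neg a,\quad p\leftarrow\neg b,\quad \bot\leftarrow\neg p,\quad \bot\leftarrow p'$$
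for all $p\in T$ and $p'\in V\setminus T$.

We compute the $\{a,b\}$-supports of $G\wedge N$. Its classical models are the sets $T\cup J$ with $J\neq\emptyset$. If $|J|=1$, the rules derive the whole model, and the only $\{a,b\}$-support is $\{J\}$.

Let $J=\{a,b\}$. A branch whose support meets $C$ is not feasible, since $T\notin C$. A branch with support $R\in\mathcal R$ is feasible. By minimality of $A$, the family $R\cap{\uparrow}S$ has a member disjoint from $A_b$ and a member disjoint from $A_a$. Hence, its $\{a,b\}$-support contains $\{a\}$ and $\{b\}$. For $R_0$, it does not contain $\emptyset$.

The unique minimal $\{a,b\}$-support is therefore $\{\{a\},\{b\},\{a,b\}\}$. By Proposition 1, $G\wedge N$ defines $a\vee b$.

**From 3 to 1.** Suppose $D$ defines $a\vee b$ and 1 fails. With $L=(a\leftarrow b)\wedge(b\leftarrow a)$, there is a set $Z\supseteq\{a,b\}$ in $SM(D\wedge L)=SM(\widehat D\wedge L)$. So, some branch of $\widehat D$ has a non-empty support at $Z$ in which every member other than $Z$ contains exactly one of $a$ and $b$.

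This support is closed under intersection, so it is always the same atom, say $a$. Then $Z\in SM(\widehat D\wedge b)\subseteq SM(D\wedge b)$. But the only stable model of $(a\vee b)\wedge b$ is $\{b\}$, a contradiction. $\Box$

### Proof of Theorem 3

By Proposition 2, statement 1 says that, for some $m$, the conjunction of $m$ disjoint copies of $E$ and the $F_{f_k}$ has a witness. We write $l_j,r_j,l'_j,r'_j$ for the atoms of the $j$-th copy. The product of the grids of the $f_k$ is the *coarse grid* on $Q$, and $\Phi=\Phi_1\times\dots\times\Phi_n$.

**From 2 to 1.**

*Step 1: labelling a fine grid.* Let $Q'=\prod_k[2/N_k,1-2/N_k]^{d_k}$. By (3), $\Phi$ is non-zero outside the interior of $Q'$. Since the join is null-homotopic, there is a continuous $\Lambda:Q\to Y$ that agrees with $\Phi$ outside that interior.

Put $\varepsilon=\min\|\Lambda\|_\infty>0$. Choose $M\ge\max_k N_k$ such that every coordinate of $\Lambda$ varies by less than $\varepsilon/2$ on each cell of the *fine grid* of mesh $1/M$.

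Map the fine grid to the coarse one coordinatewise. In integer units, a coordinate of the $k$-th cube is mapped by
$$\rho(M)=N_k,\qquad \rho(u)=\min(\lceil N_ku/M\rceil,\,N_k-1)\quad\text{for }u<M.$$
This is a monotone surjection that sends only endpoints to endpoints. It moves points of $[0,1]$ by at most $1/N_k$.

For a fine point $u$, define its $k$-th label $x_k(u)$ as follows. If $u_k$ is on the boundary of the $k$-th cube, let $x_k(u)=\beta_k(\rho(u)_k)$. Otherwise, let $x_k(u)$ index a largest coordinate of $\Lambda_k(u)$. We claim:

(∗) For every fine cell there is a $k$ such that the $k$-th labels of its corners form a simplex of $X_k$.

Take a corner $z$ and a $k$ with $\|\Lambda_k(z)\|_\infty\ge\varepsilon$. It suffices to show that $\Lambda_k(z)$ is positive at $x_k(u)$ for every corner $u$.

- If $u_k$ is interior, this coordinate exceeds $\varepsilon/2$ at $u$, so it is positive at $z$.
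- If $u_k$ is on the boundary, then $z_k$ is within $2/N_k$ of the boundary point $\rho(u)_k$. Thus, $\Lambda_k(z)=\Phi_k(z_k)$, and (3) applies.

*Step 2: refining with $E$.* The fine grid arises from the coarse one by a sequence of splittings, compatible with $\rho$. Each replaces an interior value $t$ of one coordinate by two values $t,t+1$ and shifts the larger values by one. Use one copy of $E$ for each splitting $j=1,\dots,m$, and let $T$ contain all atoms.

Given a coarse point $v$ and $w\in\{l',r'\}^m$, start at $v$ and perform the splittings in order. At splitting $j$, look at the current value of its coordinate:

- if it is below $t$, keep it and declare $r_j$ missing;
- if it is above $t$, increase it by one and declare $l_j$ missing;
- if it equals $t$, increase it by one iff $w_j=r'$.

We reach a fine point $u=u(v,w)$ with $\rho(u)=v$. Also declare missing the atom among $l'_j,r'_j$ not named by $w_j$, for every $j$, and the atoms $e$, $e'$ and $p_{v_k,x_k(u)}$ of $F_{f_k}$, for every $k$. Let $H(v,w)$ contain all the remaining atoms, and let $C$ be the closure of these sets under intersection.

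The set $H(v,w)$ satisfies the fact branches named by $v$ and $w$. Since last branches have full closure, condition 2 of Definition 3 holds.

For condition 1, suppose that $H=\bigcap_{(v,w)\in Z}H(v,w)$, with $Z\ne\emptyset$, satisfies all the last branches. For every $k$, the missing part of $A_{f_k}$ is non-empty and not forbidden. So, the points $v$ occurring in $Z$ form a small set, and for no $k$ do the labels $x_k(u(v,w))$ form a simplex.

We check that each splitting $j$ keeps the set of current points small.

- If the value $t-1$ occurs, then $r_j\notin H$ and $l_j\in H$. Hence $l'_j\in H$, so $w_j=l'$ throughout $Z$, and no value changes.
- If the value $t+1$ occurs, then symmetrically all values increase by one.
- Otherwise, the values all equal $t$ or all lie on one side of $t$, and smallness is again preserved.

Thus, all the points $u(v,w)$ lie in one fine cell, contradicting (∗). So, $(T,C)$ is a witness.

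**From 1 to 2.** Let $(T,C)$ be a witness and let $\psi$ be a branch as in condition 1. Call an instance *active* if $\psi$ takes its last branch. All atoms of active instances are in $T$.

From now on, $j$ and $k$ range over active instances only, and $Q$, $Y$ and $\Phi$ are formed from the active maps. It suffices to prove that some map is active and that the join of the active maps is null-homotopic, since joining a null-homotopic map with any map gives a null-homotopic map. If no map is active, $Q$ is a single point.

For a coarse point $v$ and a choice $w$ of $l'$ or $r'$ for every $j$, replace the active branches in $\psi$ by the corresponding fact branches. The result is a conjunction of facts true in $T$, so its support is closed under intersection. By condition 2, this support contains some $H(v,w)\in C$.

Every intersection of such sets belongs to $C$ and satisfies the inactive branches of $\psi$. It must therefore violate the last branch of an active instance.

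*Step 1: boxes.* A *box* is a pair $B=(c,\sigma)$, where $c$ is a non-empty small set of coarse points and each $\sigma_j$ is a non-empty subset of $\{l',r'\}$. We say that $j$ is *free* if $|\sigma_j|=2$. Boxes are ordered by componentwise inclusion. Put
$$H(B)=\bigcap\{H(v,w)\mid v\in c,\ w_j\in\sigma_j\text{ for all }j\}.$$
Note that smaller boxes have larger sets $H(B)$.

A *move* fixes a free index $j$. Setting $\sigma_j=\{l'\}$ is *permitted* at $B$ if $l_j\in H(B)$, and setting $\sigma_j=\{r'\}$ is permitted if $r_j\in H(B)$. A permitted move stays permitted at all smaller boxes in which $j$ is free.

Let $\mathcal B$ be the poset of boxes obtained by sequences of permitted moves from boxes $B_c$, which have first component $c$ and all indices free. Call $B\in\mathcal B$ *balanced* if $l_j\in H(B)\Leftrightarrow r_j\in H(B)$ for every free $j$. Let $\mathcal G$ be the subposet of balanced boxes.

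If $B$ is balanced, then $H(B)$ satisfies the last branch of every active copy of $E$. For free $j$, this is immediate. If $j$ was fixed to $l'$, then $l_j,l'_j\in H(B)$, and symmetrically for $r'$.

Hence, $H(B)$ violates the last branch of some $F_{f_k}$, that is, $U_k(B)=A_{f_k}\setminus H(B)$ is forbidden. Its points lie in the $k$-th projection of $c$, which is small. We conclude:

(∗∗) For every balanced box $B$, there is a $k$ such that the labels of $U_k(B)$ form a non-empty simplex.

*Step 2: $\mathcal G_{\le B}$ is contractible for every $B\in\mathcal B$.* We use induction on $B=(c,\sigma)$. If $B$ is balanced, it is the greatest element of $\mathcal G_{\le B}$.

Otherwise, there is a free index $j_0$ with exactly one permitted move $\mu$. By induction and the fibre lemma, $\mathcal G_{\le B}=\mathcal G_{<B}$ is homotopy equivalent to $\mathcal B_{<B}$. We contract the latter.

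For $B'=(c',\sigma')\in\mathcal B_{<B}$, obtain $\alpha(B')$ from $(c',\sigma)$ by making those further moves of $B'$ that are already permitted at $B$. The map $\alpha$ is order-preserving, takes values in $\mathcal B$, and satisfies $B'\le\alpha(B')\le B$.

Moreover, $\alpha(B')\neq B$. This is clear if $c'\neq c$. If $c'=c$, take a sequence of moves producing $B'$, and its first move that is not made in $B$. That move is made at a box above or equal to $B$, so it is permitted at $B$.

In $\alpha(B')$, the index $j_0$ is either free or fixed by $\mu$. Let $\alpha'(B')$ be the result of making $\mu$ if it has not been made, and let $B_\mu<B$ be the result of making $\mu$ at $B$. We have order-preserving self-maps of $\mathcal B_{<B}$ with
$$\mathrm{id}\ \le\ \alpha\ \ge\ \alpha'\ \le\ \text{the constant map }B_\mu.$$
So, $\mathcal B_{<B}$ is contractible.

In particular, balanced boxes exist. By (∗∗), some map is active.

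*Step 3: the null-homotopy.* To a closed face of the coarse grid with vertex set $c$, assign the contractible complex $|\mathcal G_{\le B_c}|$. This assignment respects inclusion. By induction over skeleta, there is a continuous $s:Q\to|\mathcal G|$ that maps each face into its assigned complex.

Define $\lambda_k$ on $|\mathcal G|$ by sending $B$ to the indicator vector of the labels of $U_k(B)$ and extending affinely. In the interior of a simplex whose greatest box is $B$, the positive coordinates of $\lambda_k$ are exactly the labels of $U_k(B)$.

For a non-negative vector $y$ indexed by the vertices of $X_k$, put
$$\theta(y)=\max_A\ \min_{x\in A}y_x,\qquad \pi_k(y)_x=\max(y_x-\theta(y),0).$$
Here $A$ ranges over the non-empty vertex sets that are not simplices, and $\theta=0$ if there are none. The map $\pi_k$ is continuous, takes values in $CX_k$, and is the identity on $CX_k$. By (∗∗), $h_0=(\pi_k\circ\lambda_k\circ s)_k$ maps all of $Q$ into $Y$.

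For $z\in\partial Q$ and $0\le t\le1$, define
$$h_t(z)=\Big(\pi_k\big((1-t)\lambda_k(s(z))+t\,\Phi_k(z_k)\big)\Big)_k.$$
Choose $k$ with $z_k$ on the boundary of its cube. For every vertex $v$ of the least face containing $z$, the point $v_k$ is also on that boundary and is within $1/N_k$ of $z_k$. So, the positive coordinates of $\lambda_k(s(z))$ are among the corresponding labels $\beta_k(v_k)$. By (3), all these are positive in $\Phi_k(z_k)$.

For $t>0$, the argument of $\pi_k$ therefore has the same positive coordinates as $\Phi_k(z_k)$, and $h_t(z)\neq0$. Thus, $h_t$ is a homotopy in $Y$ between $h_0|_{\partial Q}$ and $\Phi|_{\partial Q}$. Since $h_0$ extends over $Q$, the join is null-homotopic. $\Box$

### Proof of Theorem 4

Membership in $\Sigma_2^P$ follows as in Section 2.2. The fact branches give $F_\gamma$ a stable model, so normal programs on other atoms establish NP-hardness.

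If $\gamma$ is non-trivial, Theorem 3 and Proposition 2 give $SM(F_\gamma\wedge P)=SM(\widehat F_\gamma\wedge\widehat P)$ for every $\{E\}$-program $P$. The problem is then in NP.

If $\gamma$ is trivial, the same results give a fixed $\{E\}$-program $P_0$ such that $F_\gamma\wedge P_0$ defines $a\vee b$. So, it suffices to prove hardness for $\{E\}$-programs with this single additional disjunction.

Consider $\exists x_1\dots x_n\forall y_1\dots y_m\,\phi$, with $\phi$ in disjunctive normal form. For a term $\tau$ of $\phi$, obtain $\tau^*$ by replacing $\neg x_i$, $y_j$ and $\neg y_j$ by $\bar x_i$, $r_j$ and $l'_j$, respectively. Take $a\vee b$, one copy of $E$ for each $j$, and the rules
$$x_i\leftarrow\neg\bar x_i,\quad \bar x_i\leftarrow\neg x_i,\quad l_j\leftarrow a,\quad r_j\leftarrow b,\quad o_j\leftarrow l_j,\quad o_j\leftarrow r'_j,$$
$$g\leftarrow b\wedge o_1\wedge\dots\wedge o_m,\qquad g\leftarrow a\wedge\tau^*,\qquad q\leftarrow g,\qquad\bot\leftarrow\neg g,$$
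for all $i$, $j$, $\tau$ and all $q\in S=\{a,b\}\cup\{l_j,r_j,l'_j,r'_j,o_j\mid 1\le j\le m\}$.

Every stable model has the form $Z=\xi\cup S\cup\{g\}$, where $\xi$ encodes an assignment to the $x_i$. Every member of a support at $Z$ contains $\xi$, and equals $Z$ if it contains $g$.

Suppose that $\xi$ makes $\forall y\,\phi$ true. Take all the last branches, and let $H$ be in the support. If $a\in H$, then $H$ contains $r_j$ or $l'_j$ for every $j$, so it contains some $\tau^*$. If $b\in H$, then $H$ contains $l_j$ or $r'_j$ for every $j$, and hence all $o_j$. In both cases $g\in H$, so $Z$ is stable.

Conversely, suppose that $Z$ is stable for some branch. No copy $j_0$ takes the fact $l'_{j_0}$, since otherwise the support would contain
$$\xi\cup\{b\}\cup\{r_j,l'_j\mid 1\le j\le m\}\cup\{r'_j,o_j\mid j\neq j_0\}.$$
But then, if some assignment to the $y_j$ falsified $\phi$, the support would contain
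$$\xi\cup\{a\}\cup\{l_j,r'_j,o_j\mid 1\le j\le m\}\cup\{r_j\mid y_j\text{ true}\}\cup\{l'_j\mid y_j\text{ false}\}.$$
Therefore, $\xi$ makes $\forall y\,\phi$ true. $\Box$

### Proof of Theorem 5

Given $\gamma$, put $W=At(F_\gamma)\cup\{a,b\}$ with $a,b$ fresh. By Theorem 3 and Proposition 2, $\gamma$ is trivial iff $F_\gamma\wedge P$ defines $a\vee b$ for some $\{E\}$-program $P$.

By Proposition 1, every such $P$ satisfies $P\cong_W G$ for some fork $G$ over $W$. Adding tautologies, we may assume $At(G)=W$. Hence, $\gamma$ is trivial iff some fork $G$ with $At(G)=W$ satisfies both of the following:

- $F_\gamma\wedge G\cong_{\{a,b\}}a\vee b$;
- $\{E\}$ defines $G$.

Up to HT-equivalence and repetition of branches, there are finitely many forks over $W$, and they can be listed effectively. The first condition is decidable by Proposition 1. An algorithm for the second would thus solve the word problem. $\Box$

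### Proof of Theorem 6

Suppose a prime $p$ divides all members of $I$. Then every $g_m$ with $m\in I$ is non-zero on reduced homology with coefficients in $\mathbb F_p$. By the Künneth formula, so is every join of these maps, and none is null-homotopic.

Suppose $\gcd I=1$, so that $|I|\geq2$. The join of the connected complexes $M_m$, for $m\in I$, is simply connected. For every prime $p$, one of its factors is $\mathbb F_p$-acyclic, and hence so is the join. Being a finite complex, it is acyclic over $\mathbb Z$ and therefore contractible. So, the join of the $g_m$ is null-homotopic.

In both cases, Corollaries 1 and 2 complete the proof. $\Box$

### Proof of Theorem 7

Choose base points so that all maps are based, and let $f$ be the smash product of the members of $\mathcal F$. Up to homotopy,
$$f_1*\dots*f_n\simeq\Sigma^{n-1}(f_1\wedge\dots\wedge f_n).$$
If some join of members of $\mathcal F$ is null-homotopic, then some smash power of $f$ is stably null. Conversely, if a suspension of a smash power of $f$ is null-homotopic, repeating the factors often enough gives a null-homotopic join. By Corollary 2, tameness is therefore equivalent to $f$ not being stably smash nilpotent.

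Now, $f$ is smash nilpotent iff it is so at every prime. For the non-trivial direction, nilpotence at one prime makes some power of $f$ torsion, and only finitely many primes divide its order.

By the Hopkins–Smith theorem, $f$ fails to be smash nilpotent iff $K(h)_*f\neq0$ for some $p$ and $h$. By the Künneth isomorphism for $K(h)$, this holds iff $K(h)_*$ is non-zero on every member of $\mathcal F$. $\Box$
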